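# A Short Regret Analysis for Budgeted Bandits with Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the logarithmic regret bound of Xia et al. (2015a) for Budget-UCB, an algorithm for multi-armed bandits with random costs and a budget. The index of an arm bounds the loss that the arm has actually incurred, and Wald's identity turns this into a bound on the regret. The proof needs no concentration inequality for the suboptimal arms, no threshold on their numbers of pulls, and no tail estimate for the stopping time. It recovers the full theorem, with a leading constant at least four times smaller. We also prove the companion bound for budgeted linear bandits without a tail estimate for the stopping time.

**Keywords:** Budgeted Bandits, Upper Confidence Bounds, Wald's Identity

## 1. Introduction

In a bandit problem, an agent repeatedly chooses among arms of unknown quality and learns only from the arms it chooses. In the budgeted version, every pull also has a random cost, and play ends when the budget $B$ is exceeded. The agent must therefore learn ratios of means, over a number of rounds that depends on its own observations.

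Xia et al. (2015a) introduced Budget-UCB for this problem. Their main result (their Theorem 3) is an explicit regret bound of order $\log B$. Their proof cuts the game at a deterministic horizon and sums a tail bound over the later rounds. For the earlier rounds, it fixes a sample size for each suboptimal arm and splits any further pull into four events, which are estimated separately.

We use a different argument. Let $\gamma$ be the best ratio of expected reward to expected cost, and call $\gamma\cdot\text{cost}-\text{reward}$ the *loss* of a pull. If an arm has been pulled $n$ times and its index at round $t$ is at least $\gamma$, then its total loss so far is at most $(1+\gamma)\sqrt{2n\log t}$. This follows from the formula for the index, however inaccurate the arm's empirical means are. By Wald's identity, the arm's expected loss is proportional to its expected number of pulls. Comparing linear growth with square-root growth gives the theorem. The only probability left to estimate is that the index of the optimal arm falls below $\gamma$.

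Our contributions are the following. (1) We give a simpler proof of the Budget-UCB theorem, and the bound we obtain no longer depends on the algorithm's input parameter $\lambda$. (2) As a supplement, we prove the bound for the linear algorithm Budget-CB (Theorem 7 of the same paper) without cutting the game at a horizon.

Section 2 reviews earlier work. Section 3 contains the whole proof of the main theorem, Section 4 treats linear bandits, and Section 5 concludes.

## 2. Related Work

Analyses of UCB-type algorithms with random costs fall into two groups, according to how they treat the stopping time.

The first group bounds its tail. This is the method of Xia et al. (2015a), whose proof is the only one we know for Budget-UCB itself. It is used for other indices by Xia et al. (2017), Cayci et al. (2020) and Heyden et al. (2023).

The second group works with its expectation, as we do. The closest work is the single-resource analysis of Flajolet and Jaillet (2015), which concerns a different index. The bound on the expected stopping time that we use also appears in the analysis of Thompson sampling by Xia et al. (2015b).

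The UCB analyses in both groups follow Auer et al. (2002): once a suboptimal arm has been sampled often enough, concentration of its empirical means makes another pull unlikely. Our proof removes this step.

The individual tools are not new. Lemma 1 below is essentially the regret decomposition of Xia et al. (2015a), and we prove it again. The union bound for the optimal arm is that of Auer et al. (2002). Examining the last pull of an arm is a familiar device, usually applied on an event where all confidence intervals hold (Slivkins, 2019, Chapter 1). Bounding an expected sample size through Wald's identity and the overshoot of a boundary is classical in sequential analysis (see Lorden, 1970). Absorbing a square-root term into the regret is the self-bounding technique used by Zimmert and Seldin (2021), among others.

## 3. Budgeted Multi-armed Bandits

### 3.1. Problem Formulation

There are $K\ge2$ arms. At round $t$ the agent pulls an arm $a_t$ and observes a reward and a cost $(r_t,c_t)\in[0,1]^2$. Given the past and $a_t=i$, this pair has a fixed distribution with means $\mu_i^r$ and $\mu_i^c>0$. The reward and the cost may be dependent, and they may be continuous or discrete.

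For the analysis we let every algorithm run forever, but count rewards only through round
$$T=\min\{t:c_1+\dots+c_t>B\}.$$
Let $R^*$ be the optimal expected total reward when the distributions are known. Then
$$\mathrm{Regret}=R^*-\mathbb E\sum_{t\le T}r_t .$$

### 3.2. Algorithm

Let $n_{i,t}$ be the number of pulls of arm $i$ before round $t$, and let $\bar r_{i,t}$ and $\bar c_{i,t}$ be their average reward and cost. Put $\mu^c_{\min}=\min_i\mu_i^c$.

**Algorithm 1** (Budget-UCB; Xia et al., 2015a). The input is $\lambda\in(0,\mu^c_{\min}]$. The first $K$ rounds try every arm once. At each round $t>K$, pull an arm maximizing
$$D_{i,t}=\frac{\bar r_{i,t}}{\bar c_{i,t}}+\frac{\epsilon_{i,t}}{\bar c_{i,t}}+\frac{\epsilon_{i,t}}{\bar c_{i,t}}\cdot\frac{\min\{\bar r_{i,t}+\epsilon_{i,t},1\}}{\max\{\bar c_{i,t}-\epsilon_{i,t},\lambda\}},\qquad \epsilon_{i,t}=\sqrt{\frac{2\log(t-1)}{n_{i,t}}}.\tag{1}$$
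We read $D_{i,t}$ as $+\infty$ when $\bar c_{i,t}=0$.

### 3.3. Regret Analysis

Let $\gamma=\max_i\mu_i^r/\mu_i^c$, attained by arm $i^*$, and let $\Delta_i=\gamma-\mu_i^r/\mu_i^c$. An arm is *suboptimal* if $\Delta_i>0$, and $m\le K-1$ is the number of such arms.

The loss at round $t$ is $\ell_t=\gamma c_t-r_t$. It is at most $\gamma$, and its mean on arm $i$ is $g_i=\Delta_i\mu_i^c\in[0,\gamma]$. Let $N_i$ be the number of pulls of arm $i$ in rounds $1,\dots,T$, and let $Z_i$ be their total loss.

**Lemma 1** *Let $\tau=(B+1)/\mu^c_{\min}$. Every algorithm satisfies*
$$\mathbb E T\le\tau,\qquad \mathbb E Z_i=g_i\,\mathbb E N_i,\qquad \mathrm{Regret}\le\gamma+\mathbb E\sum_{t\le T}\ell_t=\gamma+\sum_{i:\Delta_i>0}\mathbb E Z_i .$$

**Proof** Suppose $J_t\in\{0,1\}$ is determined before the outcome of round $t$ is seen. Conditioning each nonnegative term on the past and on $a_t$ gives Wald's identity:
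$$\mathbb E\sum_t J_tc_t=\mathbb E\sum_t J_t\mu^c_{a_t},\qquad \mathbb E\sum_t J_tr_t=\mathbb E\sum_t J_t\mu^r_{a_t}.\tag{2}$$
Take $J_t=\mathbf 1(t\le T)$. The total cost is at most $B+1$, so $\mu^c_{\min}\mathbb E T\le B+1$, and all the expectations are finite. Hence $\mathbb E\sum_{t\le T}\ell_t=\mathbb E\sum_{t\le T}g_{a_t}\ge0$. Taking $J_t=\mathbf 1(t\le T,\,a_t=i)$ gives $\mathbb E Z_i=g_i\mathbb E N_i$ in the same way.

Finally, $r_t=\gamma c_t-\ell_t$, and the total cost lies in $(B,B+1]$ almost surely. So the expected reward of every algorithm is at least $\gamma B-\mathbb E\sum_{t\le T}\ell_t$ and at most $\gamma(B+1)$. In particular $R^*\le\gamma(B+1)$, and the last claim follows. ■

The next lemma is deterministic.

**Lemma 2** *Let $t>K$.*

*(a) If $\bar r_{i^*,t}+\epsilon_{i^*,t}\ge\mu^r_{i^*}$ and $\bar c_{i^*,t}-\epsilon_{i^*,t}\le\mu^c_{i^*}$, then $D_{i^*,t}\ge\gamma$.*

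*(b) For any arm $i$, if $D_{i,t}\ge\gamma$, then $\gamma\bar c_{i,t}-\bar r_{i,t}\le(1+\gamma)\epsilon_{i,t}$.*

**Proof** Drop the subscripts. Both claims are immediate if $\bar c=0$. Otherwise put $u=\bar r+\epsilon$ and $v=\bar c-\epsilon$, and rewrite (1) as
$$\bar c\,(D-\gamma)=(u-\gamma v)+\epsilon\left(\frac{\min\{u,1\}}{\max\{v,\lambda\}}-\gamma\right).$$
In (a), $\min\{u,1\}\ge\mu^r_{i^*}$ and $\max\{v,\lambda\}\le\mu^c_{i^*}$, so both terms on the right are nonnegative. If the conclusion of (b) fails, then $0<u<\gamma v$. The fraction is then at most $u/v<\gamma$, so both terms are negative. ■

Call a round $t$ *bad* if $t>K$ and $D_{i^*,t}<\gamma$, and *good* otherwise. Let $M_i$ be the number of bad rounds in which arm $i$ is pulled. The analysis has three steps.

($\mathcal S1$) *Bad rounds are rare.* Hoeffding's (1963) inequality states that the average of $n$ i.i.d. variables in $[0,1]$ deviates from its mean by at least $\epsilon$ in a given direction with probability at most $e^{-2n\epsilon^2}$. For $\epsilon=\sqrt{2\log(t-1)/n}$ this is $(t-1)^{-4}$.

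Regard the successive outcomes of arm $i^*$ as an i.i.d. sequence drawn in advance. By Lemma 2(a), if round $t$ is bad, then for some $n\le t-1$ the first $n$ rewards deviate downwards, or the first $n$ costs deviate upwards, by this amount. Hence
$$\sum_i\mathbb E M_i\le\sum_{t\ge3}2(t-1)^{-3}\le\frac12.\tag{3}$$

($\mathcal S2$) *For every arm $i$, on every run with $T<\infty$,*
$$Z_i\le(1+\gamma)\sqrt{2N_i\log T}+\gamma(1+M_i).\tag{4}$$
This is clear if $N_i=0$. Otherwise let $s\le T$ be the last good round in which $i$ is pulled. It exists because the first $K$ rounds are good. From round $s$ through round $T$, arm $i$ is pulled at most $1+M_i$ times, and each pull loses at most $\gamma$.

If $s\le K$, there are no earlier pulls of $i$. If $s>K$, then $D_{i,s}\ge D_{i^*,s}\ge\gamma$. By Lemma 2(b), the earlier pulls of $i$ have total loss
$$n_{i,s}(\gamma\bar c_{i,s}-\bar r_{i,s})\le(1+\gamma)\sqrt{2n_{i,s}\log(s-1)}\le(1+\gamma)\sqrt{2N_i\log T}.$$
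This proves (4).

($\mathcal S3$) *Take expectations.* For a suboptimal arm, (4) and the AM–GM inequality give
$$Z_i\le\frac{g_iN_i}{2}+\frac{(1+\gamma)^2\log T}{g_i}+\gamma(1+M_i).$$
By Lemma 1, the first term on the right has expectation $\frac12\mathbb E Z_i$. By Lemma 1 and Jensen's inequality, $\mathbb E\log T\le\log\tau$. Therefore
$$\mathbb E Z_i\le\frac{2(1+\gamma)^2\log\tau}{g_i}+2\gamma(1+\mathbb E M_i).$$
Summing over the suboptimal arms, and using (3) and Lemma 1, proves the following theorem.

**Theorem 3** *For every $B>0$, Budget-UCB satisfies*
$$\mathrm{Regret}\le\sum_{i:\Delta_i>0}\frac{2(1+\gamma)^2}{\Delta_i\mu_i^c}\log\frac{B+1}{\mu^c_{\min}}+2(m+1)\gamma .$$

It remains to check that this implies the original statement, including its lower-order terms.

**Corollary 4** (Theorem 3 of Xia et al., 2015a) *Write $\mu=\mu^c_{\min}$ and*
$$\mathcal T(B)=e^{-\mu(B-\mu)^2/B}+\frac{3B}{\mu}e^{-B\mu/2}+\frac{1}{\mu^2}e^{1-2B\mu}.$$
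*For $B\ge\mu/2$, Budget-UCB satisfies*
$$\mathrm{Regret}\le\sum_{i:\Delta_i>0}\frac{8\left(1+\frac1\lambda+\frac{\Delta_i}{2}\right)^2}{\Delta_i\mu_i^c}\log\frac{2B}{\mu}+(3+\mathcal T(B))\sum_{i:\Delta_i>0}\Delta_i\mu_i^c+\gamma.\tag{5}$$

**Proof** Lemma 1 covers $m=0$, so let $m\ge1$.

For $B\ge1$, put $P_i=(1+1/\lambda)^2g_i^{-1}\log(2B/\mu)$. Since $g_i\le\gamma\le1/\lambda$, we have $P_i\ge\gamma\log2\ge\gamma/2$. Since $2(m+1)\le3m+1$, Theorem 3 gives
$$\mathrm{Regret}\le\sum_{i:\Delta_i>0}(2P_i+3\gamma)+\gamma\le\sum_{i:\Delta_i>0}8P_i+\gamma,$$
which implies (5).

For $\mu/2\le B<1$, the logarithm in (5) is nonnegative. Lemma 1 alone then suffices, because $\mathbb E N_i\le2/\mu\le3+1/(e\mu^2)\le3+\mathcal T(B)$. ■

We add four remarks.

- Corollary 4 covers the whole range of the original theorem, whose proof assumes a condition ($N>1$ in its notation) that forces $B\ge\mu$. Some restriction is necessary, since for $m\ge1$ the right side of (5) tends to $-\infty$ as $B\to0$.
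- The round $s$ in ($\mathcal S2$) need not be a stopping time. This is harmless, because that step is deterministic and Wald's identity is applied only at $T$.
- In the coefficient of $\log B$, the factor $8(1+1/\lambda+\Delta_i/2)^2$ becomes $2(1+\gamma)^2$. A very conservative choice of $\lambda$ therefore does not weaken the guarantee.
- Summing (4) over the suboptimal arms, and using the Cauchy–Schwarz inequality in place of AM–GM, gives a bound that does not involve the gaps:
$$\mathrm{Regret}\le(1+\gamma)\sqrt{2m\tau\log\tau}+\left(m+\tfrac32\right)\gamma.$$

## 4. Budgeted Linear Bandits

This section is not needed for Theorem 3. It keeps the confidence-ball argument that Xia et al. (2015a) adapted from Abbasi-Yadkori et al. (2011). The change is that (2) and Jensen's inequality handle the stopping time.

### 4.1. Problem Formulation

The arms now form a compact set $\mathcal K\subset\mathbb R^d$ of vectors of norm at most $L$. Pulling $x_t$ yields $r_t=x_t^\top\mu^r+\eta_t^r$ and $c_t=x_t^\top\mu^c+\eta_t^c$, both in $[0,1]$, where $\|\mu^r\|_2,\|\mu^c\|_2\le S$. Each noise term $\eta_t$ satisfies $\mathbb E[e^{\xi\eta_t}\mid\text{past},x_t]\le e^{\xi^2C^2/2}$ for all real $\xi$. Every arm has $0<x^\top\mu^r<1$ and $0<\lambda\le x^\top\mu^c<1$.

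The ratio $x^\top\mu^r/x^\top\mu^c$ attains its maximum $\gamma$ at $x^*$. Over the other arms, its distance from $\gamma$ has infimum $\Delta_{\min}>0$ and supremum $\Delta_{\max}$. The stopping time and the regret are defined as before.

### 4.2. Algorithm

Fix $B>1$ and $\rho\ge\max\{1,L^2\}$. Write $\|x\|_A=\sqrt{x^\top Ax}$ and
$$A_t=\rho I_d+\sum_{s<t}x_sx_s^\top,\qquad y(t)=\log\Big(1+\frac{tL^2}{\rho d}\Big),\qquad\epsilon(t)=C\sqrt{d\,y(t)+2\log B}+S\sqrt\rho .$$

**Algorithm 2** (Budget-CB with $\delta=1/B$; Xia et al., 2015a). The first arm is chosen at random. At round $t\ge2$, form the two balls of $\|\cdot\|_{A_t}$-radius $\epsilon(t)$ around $\bar\mu_t^r=A_t^{-1}\sum_{s<t}r_sx_s$ and $\bar\mu_t^c=A_t^{-1}\sum_{s<t}c_sx_s$. Maximize
$$\frac{\min\{x^\top\nu^r,1\}}{\max\{x^\top\nu^c,\lambda\}}$$
over $x\in\mathcal K$ and over $\nu^r,\nu^c$ in the respective balls, and pull a maximizing $x$.

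### 4.3. Regret Analysis

The mean loss of arm $x$ is $g(x)=\gamma x^\top\mu^c-x^\top\mu^r$. It vanishes at $x^*$, and elsewhere
$$\lambda\Delta_{\min}\le g(x)\le\Delta_{\max}\,x^\top\mu^c\le\Delta_{\max}.$$
Now put $\tau=(B+1)/\lambda$. The proof of Lemma 1 with $J_t=\mathbf 1(t\le T)$ does not use finiteness of the arm set. It gives $\mathbb E T\le\tau$ and $\mathrm{Regret}\le\gamma+\mathbb E\sum_{t\le T}g(x_t)$.

Let $w_t=\|x_t\|_{A_t^{-1}}$, which is at most $1$. The identity $\det A_{t+1}=(1+w_t^2)\det A_t$ and AM–GM for the eigenvalues of $A_{t+1}$ give
$$\sum_{s\le t}\log(1+w_s^2)=\log\frac{\det A_{t+1}}{\rho^d}\le d\,y(t).\tag{6}$$

($\mathcal S1$) *Rounds after a confidence ball fails.* We use the same concentration result as the original proof, Theorem 1 of Abbasi-Yadkori et al. (2011). For either noise sequence and any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Big\|\sum_{s<t}\eta_sx_s\Big\|^2_{A_t^{-1}}\le C^2\Big(\log\frac{\det A_t}{\rho^d}+2\log\frac1\delta\Big)\quad\text{for all }t.$$

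Let $\sigma$ be the first round at which either ball misses its true parameter. We have $\bar\mu_t^r-\mu^r=A_t^{-1}(\sum_{s<t}\eta_s^rx_s-\rho\mu^r)$ and $\rho\|\mu^r\|_{A_t^{-1}}\le S\sqrt\rho$, and likewise for costs. With $\delta=1/B$, the triangle inequality and (6) give $\mathbb P(\sigma<\infty)\le2/B$. Applying (2) with $J_t=\mathbf 1(\sigma\le t\le T)$ yields
$$\mathbb E\sum_{\sigma\le t\le T}g(x_t)\le\Delta_{\max}\,\mathbb E\sum_{\sigma\le t\le T}c_t\le\Delta_{\max}(B+1)\frac2B\le4\Delta_{\max}.$$

($\mathcal S2$) *Rounds before a ball fails.* Let $N$ count the rounds $2\le t\le T$ with $t<\sigma$ and $x_t\ne x^*$. In such a round $(x^*,\mu^r,\mu^c)$ is feasible, so the maximizer satisfies $x_t^\top\nu^r\ge\gamma\,x_t^\top\nu^c$. By Cauchy–Schwarz and $1+\gamma\le2/\lambda$,
$$\lambda\Delta_{\min}\le g(x_t)\le\gamma\,x_t^\top(\mu^c-\nu^c)+x_t^\top(\nu^r-\mu^r)\le\frac4\lambda\,\epsilon(T)\,w_t .$$
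Square this and sum over these rounds. Using $w_t^2\le\frac32\log(1+w_t^2)$ and (6), we get
$$N\le\min\{T,\Phi(T)\},\qquad\text{where }\ \Phi(t)=\frac{24\,d\,\epsilon(t)^2y(t)}{\lambda^4\Delta_{\min}^2}.$$

($\mathcal S3$) *The increasing function $\min\{t,\Phi(t)\}$ is concave on $[0,\infty)$.* Put $a=L^2/(\rho d)\le1$. It suffices to check two overlapping intervals.

On $[0,2/a]$ we have $y(t)\ge at/2$. Also $\epsilon(t)^2\ge\rho S^2$ and $SL\ge(x^*)^\top\mu^r\ge\lambda\Delta_{\min}$. Hence $\Phi(t)\ge12t$, and the function equals $t$.

On $[(e-1)/a,\infty)$ we have $y\ge1$. The function $\Phi$ is a nonnegative combination of the functions $h(y)=y(y+b)^p$, with $b=(2\log B)/d$ and $p\in\{0,\frac12,1\}$. For $y\ge1$, each satisfies $h''\le2p(y+b)^{p-1}\le h'$. The second derivative of $h(y(t))$ is $y'(t)^2(h''-h')\le0$. So $\Phi$ is concave on this interval, and so is its minimum with $t$.

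Jensen's inequality now gives $\mathbb E N\le\Phi(\tau)$. Adding the first round and the rounds of ($\mathcal S1$), we obtain $\mathrm{Regret}\le\gamma+\Delta_{\max}(\Phi(\tau)+5)$. Since $\Phi(\tau)\ge\Phi(1)\ge12$, we have $\Phi(\tau)+5\le\frac43\Phi(\tau)+1$. This proves the following theorem.

**Theorem 5** *With $\tau=(B+1)/\lambda$, Budget-CB satisfies*
$$\mathrm{Regret}\le\frac{32\,d\,\Delta_{\max}}{\lambda^4\Delta_{\min}^2}\,\epsilon(\tau)^2\,y(\tau)+\Delta_{\max}+\gamma .$$

This implies Theorem 7 of Xia et al. (2015a). That bound has $2B/\lambda\ge\tau$ in place of $\tau$, and it multiplies the additive term $\Delta_{\max}$ by a factor larger than $2/\lambda$.

## 5. Conclusions and Future Work

The regret bound for Budget-UCB follows from one deterministic inequality for the loss of each arm, Wald's identity, and Hoeffding's inequality for the optimal arm alone. The resulting bound is also stronger than the original one.

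Two questions remain. First, the index enters our proof only through Lemma 2, and one may ask whether variance-adaptive indices admit a similar lemma. Second, our linear analysis still uses confidence balls that are valid in every direction, and we do not know whether concentration in the direction of the optimal arm would suffice.
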